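# A short consistency argument for variogram estimation under trend

Claude

*Autonomous unpublished manuscript*

Bliznyuk, Carroll, Genton and Wang estimate variogram parameters in the presence of an unknown trend by fitting the variogram, plus a multiple of the squared lag, to mean squared differences at a fixed number of lags. We replace their consistency argument by two applications of the triangle inequality, with no derivative of the trend and no fourth moments. Their two hypotheses, convergence of the empirical variogram of the errors and identifiability, give consistency in the metric defined by the fitting criterion. Euclidean consistency follows when the parametrization has a continuous inverse at the true value, a property that the original proof uses tacitly. This property is automatic for continuous identifiable models on compact parameter sets, and for the exponential model with at least three lags. A counterexample shows that it cannot be omitted in general.

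**Keywords and phrases:** Consistency, Identifiability, Minimum distance estimation, Nonparametric regression, Variogram.

## 1. INTRODUCTION

The subject of this note is consistent estimation of the dependence parameters in the model

$$y(x_i)=g(x_i)+\epsilon(x_i),\qquad i=1,\dots,n, \tag{1}$$

in which the trend $g$ is unknown and the variogram of the errors $\epsilon$ is known up to a vector $\phi$. Differences between nearby observations carry little of the trend, so they can be used to estimate $\phi$ without first estimating $g$.

Two lines of earlier work are relevant: (i) difference-based estimation in (1), and (ii) minimum distance estimation. In the first, Hall and Van Keilegom [4] exploit the smallness of the trend increments for autoregressive errors, and Tong and Wang [8] regress on the squared lag for independent errors. Bliznyuk, Carroll, Genton and Wang [3] extend that regression to parametric variograms, and their Proposition 1 asserts consistency of the resulting estimator. In the second, the general method is due to Wolfowitz [9], and Lahiri, Lee and Cressie [6] treat least squares variogram fitting without trend.

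The only proof of Proposition 1 of [3] known to us is the outline in that paper. It expands $g$ in a Taylor series, replaces a Riemann sum by $\int (g')^2$, bounds a random cross term and a remainder, and removes the leading bias by projection. It then passes to the limit in the minimized criterion.

In this note we take square roots instead. The square root of an empirical variogram is a seminorm of the data, so one triangle inequality disposes of the trend. A second, which is the classical minimum distance argument [9], disposes of the minimization. No expansion, moment calculation or general theorem on extremum estimators is needed.

One qualification is unavoidable. If Proposition 1 of [3] is read as asserting Euclidean convergence on an arbitrary parameter set, it is false. The last step of its proof infers convergence of the parameters from convergence of the projected variograms, and this requires a continuous inverse. We make that condition explicit and prove the result whenever it holds. It is a local, projected form of condition (C.1) of [6], and conditions of this kind are classical [2].

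Section 2 states the result and extends it to several dimensions. Section 3 examines the continuity condition in two models, and Section 4 contains further remarks. The complete consistency proof is Appendix A.1. The rest of the Appendix concerns the two models and is not used in that proof.

## 2. CONSISTENCY OF THE BIAS-CORRECTED ESTIMATOR

### 2.1 Binned estimator in one dimension

Let $x_i=i/n$, fix the number of lags $m$, and take $n>m$. In the expanding domain framework of [3], the model variogram at distance $k/n$ is a number $\gamma(k;\phi)$ that does not depend on $n$. The parameter ranges over a set $\Theta\subset\mathbb R^p$ containing the true value $\phi^*$. For $k=1,\dots,m$, put

$$S_k=\frac1{n-k}\sum_{i=1}^{n-k}\{y(x_{i+k})-y(x_i)\}^2 .$$

Define $V_k$ and $G_k$ by the same formula with $y$ replaced by $\epsilon$ and by $g$, respectively. Let $S$, $V$ and $v(\phi)$ be the vectors with entries $S_k$, $V_k$ and $\gamma(k;\phi)$. The map $v$ and all estimators are taken to be measurable.

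Let $b=(1,2^2,\dots,m^2)^{\mathrm T}$ and $H=bb^{\mathrm T}/b^{\mathrm T}b$. The estimator of [3] minimizes

$$r(\phi)=\|(I_m-H)\{S-v(\phi)\}\|_2 . \tag{2}$$

Since the minimum need not be attained, we allow any $\Theta$-valued $\widehat\phi$ with

$$r(\widehat\phi)\le\inf_{\phi\in\Theta}r(\phi)+o_p(1). \tag{3}$$

Exact minimizers are included.

### 2.2 Justification of the estimator

Write

$$f(\phi)=(I_m-H)v(\phi),\qquad D(\phi_0,\phi_1)=\|f(\phi_0)-f(\phi_1)\|_2 .$$

Assumptions A1 and A2 below are those of [3]. Assumption A2 says that $f$ is one-to-one or, equivalently, that $D$ is a metric on $\Theta$.

**Proposition 1.** *Let $g$ be continuous on $[0,1]$, and let $\widehat\phi$ satisfy (3). Assume*

*A1: $V\to v(\phi^*)$ in probability.*

*A2: For $\phi_0,\phi_1\in\Theta$, $D(\phi_0,\phi_1)=0$ only if $\phi_0=\phi_1$.*

*Then $D(\widehat\phi,\phi^*)\to0$ in probability. Moreover, $\|\widehat\phi-\phi^*\|_2\to0$ in probability provided that*

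*A3: The inverse map $f^{-1}:f(\Theta)\to\Theta$ is continuous at $f(\phi^*)$ for the Euclidean distances.*

See Appendix A.1 for the proof.

### 2.3 Role of assumption A3

Assumption A3 states that $D(\phi_n,\phi^*)\to0$ implies $\phi_n\to\phi^*$. This is the implication that the final sentence of the proof in [3] attributes to A2.

If $\Theta$ is compact and $v$ is continuous, A3 does follow from A2, because a continuous one-to-one map on a compact set has a continuous inverse. This standard fact is noted for variograms in [1, Remark 2]. In that setting, A1 and A2 alone give Euclidean consistency.

In general, under the other hypotheses of Proposition 1, A3 is necessary as well as sufficient for *all* estimators satisfying (3) to be consistent in the Euclidean sense. Indeed, if A3 fails, there are points $\phi_n$ bounded away from $\phi^*$ with $D(\phi_n,\phi^*)\to0$. By (5) below,

$$r(\phi_n)\le r(\phi^*)+D(\phi_n,\phi^*)=o_p(1),$$

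so the inconsistent choice $\widehat\phi=\phi_n$ satisfies (3). Section 3.2 shows that exact minimizers can fail too.

### 2.4 Extension to multidimensional lattices

The multidimensional estimator of [3, Section 2.5] uses a lattice of spacing $1/N$ in $[0,1]^d$, where $N=n^{1/d}$. Its lags are $kz/N$, where $k=1,\dots,m$ and $z$ runs over a fixed finite set of nonzero integer vectors.

Stack the vectors $S$, $V$ and $v(\phi)$ over the directions $z$, and replace $I_m-H$ by the block diagonal matrix with one copy of $I_m-H$ per direction. The criterion is then again $r(\phi)^2$. Proposition 1 holds for continuous $g$ on $[0,1]^d$, with A1–A3 referring to the stacked vectors. The only change in the proof is that $m/n$ in (4) becomes $m\max_z\|z\|_2/N$.

## 3. CASE STUDIES

### 3.1 The exponential variogram

The working model of [3] has a noncompact parameter set, but it needs no additional assumption.

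**Proposition 2.** *In the setting of Section 2.1, let $\gamma(k;\phi)=2\sigma^2(1-e^{-\lambda k})$, with $\phi=(\sigma^2,\lambda)\in\Theta=(0,\infty)^2$. Then A2 holds if and only if $m\ge3$, and in that case A3 holds at every $\phi^*$.*

The proof is in Appendix A.2. For this model, therefore, A1, continuity of $g$ and $m\ge3$ imply Euclidean consistency.

### 3.2 An identifiable model in which the estimator fails

**Proposition 3.** *Let $m=3$, $g=0$, $\Theta=(-\pi,\pi)$ and $\phi^*=0$. There is a family of stationary Gaussian error sequences, with variogram analytic in $\phi$, for which A1 and A2 hold and (2) always attains its minimum, but every exact minimizer satisfies*

$$\liminf_{n\to\infty}\Pr(|\widehat\phi-\phi^*|\ge\pi/2)\ge1/2 .$$

The construction, given in Appendix A.3, makes $f$ trace a figure eight. This curve is the textbook example of a one-to-one immersion that is not an embedding [7, Chapter 4].

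The family also satisfies $\|v(\phi_0)-v(\phi_1)\|_2\ge|\phi_0-\phi_1|/10$. It thus meets condition (C.1) of [6], which asks that parameters at least a given distance apart have variogram vectors bounded away from each other. Imposing that condition on the unprojected variogram is therefore no substitute for A3.

## 4. DISCUSSION AND EXTENSIONS

The trend enters the proof only through the requirement $G_k\to0$, so it may have jumps. For example, suppose that $g$ has finite total variation $T$ on $[0,1]$. Its absolute lag-$k$ increments are each at most $T$ and sum to at most $kT$, so $G_k\le kT^2/(n-k)\to0$.

Proposition 1 also covers the variogram cloud estimator of [3] on the equally spaced design. That estimator minimizes $\sum_k(1-k/n)\{S_k-\gamma(k;\phi)-\beta k^2\}^2$ over $\phi\in\Theta$ and $\beta\in\mathbb R$. The minimum over $\beta$ lies between $(1-m/n)r(\phi)^2$ and $r(\phi)^2$. Hence $r(\widehat\phi)\le(1-m/n)^{-1/2}r(\phi^*)$, and (3) follows from (5).

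Finally, the proof never uses the identity $(I_m-H)b=0$. It applies equally to the uncorrected estimator, with $v$ in place of $f$ in A2 and A3. The benefit of the correction is a smaller bias in finite samples, and the expansion in [3] remains the explanation of that benefit.

## APPENDIX A

### A.1 Proof of Proposition 1

The numbers $\sqrt{S_k}$, $\sqrt{V_k}$ and $\sqrt{G_k}$ are the root mean square norms of the lag-$k$ increment vectors of $y$, $\epsilon$ and $g$. Since $y=g+\epsilon$, the triangle inequality and the uniform continuity of $g$ give

$$\bigl|\sqrt{S_k}-\sqrt{V_k}\bigr|\le\sqrt{G_k}\le\sup_{|x-x'|\le m/n}|g(x)-g(x')|\longrightarrow0. \tag{4}$$

By A1, it follows that $S\to v(\phi^*)$ in probability. As $I_m-H$ is an orthogonal projection,

$$r(\phi^*)\le\|S-v(\phi^*)\|_2=o_p(1). \tag{5}$$

Now $r(\phi)$ is the distance from $(I_m-H)S$ to $f(\phi)$. The triangle inequality, (3) and (5) therefore give

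$$D(\widehat\phi,\phi^*)\le r(\widehat\phi)+r(\phi^*)\le2r(\phi^*)+o_p(1)=o_p(1). \tag{6}$$

Thus $f(\widehat\phi)\to f(\phi^*)$ in probability. Under A3, applying $f^{-1}$ yields $\widehat\phi\to\phi^*$ in probability. ∎

### A.2 Proof of Proposition 2

Put $\rho=e^{-\lambda}\in(0,1)$, and first let $m\ge3$. Because $f(\phi)$ and $v(\phi)$ differ by a multiple of $b$, the contrasts $c_k=k^2v_1-v_k$ equal $k^2f_1-f_k$. They are therefore continuous functions of $f(\phi)$. Explicitly,

$$c_2=2\sigma^2(1-\rho)(3-\rho)>0,\qquad c_3=2\sigma^2(1-\rho)(8-\rho-\rho^2),$$

so that

$$\frac{c_3}{c_2}=\rho+4-\frac4{3-\rho}.$$

The right side has derivative $1-4/(3-\rho)^2>0$ on $(0,1)$, and so has a continuous inverse. Hence $\rho$ is a continuous function of $f(\phi)$. So are $\lambda=-\log\rho$ and $\sigma^2=c_2/\{2(1-\rho)(3-\rho)\}$. This proves A2 and A3.

If $m=1$, then $f=0$. If $m=2$, then $f$ is determined by $c_2$, which can be held fixed as $\rho$ varies by adjusting $\sigma^2$. In both cases A2 fails. ∎

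### A.3 Proof of Proposition 3

*The model.* Take the orthonormal basis

$$e_0=\frac{(1,4,9)^{\mathrm T}}{\sqrt{98}},\qquad e_1=\frac{(6,3,-2)^{\mathrm T}}7,\qquad e_2=\frac{(5,-8,3)^{\mathrm T}}{\sqrt{98}},$$

so that $I_3-H$ projects onto the span of $e_1$ and $e_2$. With $\delta=1/10$, put

$$u(\phi)=\delta(\phi\,e_0+\sin\phi\;e_1+\sin2\phi\;e_2).$$

We have $\sum_k|u_k(\phi)|\le\delta\{3(\pi^2+2)\}^{1/2}<1$. Hence

$$\frac1{2\pi}\Bigl\{1-\sum_{k=1}^3u_k(\phi)\cos k\omega\Bigr\},\qquad -\pi\le\omega\le\pi,$$

is positive, and is the spectral density of a centered stationary Gaussian sequence $(\epsilon_i)$. This sequence has variance 1, covariance $-u_k(\phi)/2$ at lags $k=1,2,3$, and covariance zero at larger lags.

Set $\epsilon(x_i)=\epsilon_i$ and $\mathbf 1=(1,1,1)^{\mathrm T}$. Then $v(\phi)=2\cdot\mathbf 1+u(\phi)$. The $e_0$-coordinate shows that $\|v(\phi_0)-v(\phi_1)\|_2\ge\delta|\phi_0-\phi_1|$.

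*The assumptions.* The vector $f(\phi)$ determines $(\sin\phi,\sin2\phi)$. If $\sin\phi=0$, then $\phi=0$. Otherwise the pair determines $\cos\phi$, and hence $\phi$. Thus A2 holds.

At $\phi^*=0$ the $\epsilon_i$ are independent standard normal variables, and $S=V$ because $g=0$. Expanding the squares gives

$$S_k-2=\frac2n\sum_{i=1}^n(\epsilon_i^2-1)-\frac2n\sum_{i=1}^n\epsilon_i\epsilon_{i+k}+O_p(n^{-1}).$$

We use the central limit theorem of Hoeffding and Robbins [5]. For a centered, stationary, finitely dependent sequence of random vectors with finite third absolute moments, it states that $n^{-1/2}$ times the $n$th partial sum converges in law to a centered normal vector. The limiting covariance is the sum of the autocovariance matrices over all lags.

The variables $\epsilon_i^2-1$ and $\epsilon_i\epsilon_{i+k}$, for all $i$ and $k=1,2,3$, are pairwise uncorrelated, with variances 2 and 1 respectively. Therefore

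$$\sqrt n\,\{S-v(0)\}\longrightarrow N(0,\;8\,\mathbf 1\mathbf 1^{\mathrm T}+4I_3)\quad\text{in law}. \tag{7}$$

In particular, A1 holds.

*The minimizers.* Let $X=e_1^{\mathrm T}\{S-v(0)\}$ and $Y=e_2^{\mathrm T}\{S-v(0)\}$. Since $e_1^{\mathrm T}\mathbf 1=1$ and $e_2^{\mathrm T}\mathbf 1=0$, (7) shows that $\sqrt n(X,Y)$ converges in law to a pair of independent centered normal variables with variances 12 and 4. Hence $\Pr(XY<0)\to1/2$.

The criterion is

$$r(\phi)^2=(X-\delta\sin\phi)^2+(Y-\delta\sin2\phi)^2 .$$

Minimizing it amounts to finding a point nearest to $(X,Y)$ on the curve $K=\{\delta(\sin\phi,\sin2\phi):\phi\in\Theta\}$. The values $\phi=\pm\pi$ would give the same point as $\phi=0$, so $K$ is compact and the minimum is attained. The substitutions $\phi\mapsto\pi\pm\phi$, taken modulo $2\pi$, show that $K$ is invariant under a change of sign of either coordinate.

Suppose that $XY<0$. If $0<|\phi|<\pi/2$, then $\sin\phi$ and $\sin2\phi$ are nonzero and have the same sign. One of them therefore differs in sign from the corresponding coordinate of $(X,Y)$. Changing that sign gives a strictly nearer point of $K$, so $\phi$ is not a minimizer.

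Nor is $\phi=0$ a minimizer. The point $\delta\{\operatorname{sgn}(X)\sin t,\ \operatorname{sgn}(Y)\sin2t\}$ lies on $K$, and its squared distance from $(X,Y)$ is

$$X^2+Y^2-2\delta(|X|+2|Y|)t+O(t^2),$$

which is less than $r(0)^2$ for small $t>0$.

Thus every minimizer satisfies $|\widehat\phi|\ge\pi/2$ on the event $\{XY<0\}$, whose probability tends to $1/2$. ∎
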